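# Recovery of a Quantile Function via Moments: Exact Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the first $n$ moments of an arbitrary distribution on $[0,1]$ fix its quantile function in $L_2$, or equivalently fix the distribution in the quadratic Wasserstein distance. The minimax error is at most $\pi/(2\sqrt3\,(n+1))$ and is asymptotic to this bound. For trigonometric moments on the circle it equals $\pi/(\sqrt3\,(n+1))$ for every $n$. Any formula that is linear in $n$ moments and always returns a distribution function is asymptotically worse by a factor of at least $\sqrt3$. For each fixed distribution with an almost everywhere positive density on $[0,1]$, the exact asymptotic uncertainty is found in every $L_p$, $1\le p<\infty$. The supremum of these individual constants is the minimax constant for $p=2$, but not for $p\ge9$.

*AMS subject classifications:* Primary 44A60; secondary 41A44, 62G05.

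*Keywords and phrases:* Hausdorff moment problem, quantile function, Wasserstein distance, optimal recovery.

**Contents**

1. Introduction
2. Some Notations and Assumptions
3. Exact and Asymptotic Values of the Recovery Error
4. Some Applications and Examples

## 1. Introduction

Suppose that the moments $\mu_1,\dots,\mu_n$ of a cumulative distribution function (cdf) $F$ on $[0,1]$ are known, and that its quantile function $Q$ is wanted. Usually many distributions share these moments, and two questions arise:

(i) How much uncertainty about $Q$ do the moments of a given $F$ leave?

(ii) What is the smallest error that one method can guarantee for all $F$?

Mnatsakanov and Hakobyan [15] proposed to recover $Q$ by means of a moment-recovered cdf; see their formula (4.5). For a related approximant, built from the integrals $\int F^j$, they obtained a uniform rate when the density is bounded below and has a bounded derivative. Their cdf formulas are linear in the moments and always return a cdf. The one that uses exactly $n$ moments, (3.13) in [15], has worst-case $L_2$-error $1/(2\sqrt n)$ for $Q$ (see Section 4). We ask how far recovery of $Q$ from $n$ moments can be improved when no smoothness is known in advance.

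The $L_p$-distance between quantile functions is the Wasserstein distance $W_p$, and the optimal order $1/n$ is known. For $p=1$ see Kong and Valiant [12] and Musco *et al.* [16], and for its use in quantile estimation see Gan *et al.* [6]. That case reduces to the approximation of Lipschitz functions, where the sharp constant is Favard's; see Catala *et al.* [5]. Bounds for $W_p$, $p>1$, in terms of moments or Fourier coefficients appear in Rigollet and Weed [17] and Borda and Cuenin [3].

For $p=2$, the best earlier guarantee known to us comes from the Fejér–Korovkin kernel, called the Jackson kernel in the kernel polynomial method (Weiße *et al.* [21]). It is $\sin(\pi/(2n+4))\sim\pi/(2n)$. We show that the optimal error is asymptotically $\pi/(2\sqrt3\,n)$, and that linear cdf-valued formulas cannot improve on the constant $\pi/2$. Bounds on the distance between two distributions with equal moments give neither half of the first result (Remark 3.1).

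The upper bound starts from an inequality of Rio [18], which we read as a Lipschitz condition between two Hilbert spaces. In the first space we construct from the moments a point close to all admissible distributions, using a whole family of asymmetric polynomial approximations. Kirszbraun's extension theorem carries this point to the space of quantile functions.

Section 2 fixes the notation and states the results we quote. In Section 3, Theorem 3.1 solves the problem on the circle, Theorem 3.2 answers (i) for positive densities, Theorem 3.3 answers (ii) in $L_2$, and Theorem 3.4 treats linear formulas. Section 4 returns to the models of [15] and gives the counterexample for $p\ge9$.

## 2. Some Notations and Assumptions

Let $\mathbb F$ be the family of all cdfs on $[0,1]$, and let $Q_F(u)=\inf\{x:F(x)\ge u\}$. Throughout, $1\le p<\infty$, $N=n+1$, and $\|\cdot\|_p$ is the norm of $L_p(0,1)$. Denote by $\mathcal M_n(F)$ the set of $G\in\mathbb F$ having the same first $n$ moments as $F$, and put
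$$
r_{n,p}(F)=\inf_{q\in L_p}\ \sup_{G\in\mathcal M_n(F)}\|q-Q_G\|_p,\qquad R_{n,p}=\sup_{F\in\mathbb F}r_{n,p}(F).
$$
Thus $r_{n,p}(F)$ is the best error that can be guaranteed after seeing the moments of $F$, and $R_{n,p}$ is the minimax error over all methods.

The distance $W_p$ is the infimum of $(E\,d(X,Y)^p)^{1/p}$ over all couplings. On the line, $W_p(F,G)=\|Q_F-Q_G\|_p$. On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, the metric $d$ is arc length.

Put $x(\theta)=(1-\cos\theta)/2$. This map is $\frac12$-Lipschitz, and $x'=\sqrt{x(1-x)}$ on $[0,\pi]$. Each $F\in\mathbb F$ is the image under $x$ of a unique even probability measure $\sigma_F$ on $\mathbb T$. Knowing the first $n$ moments of $F$ is equivalent to knowing the Fourier coefficients of $\sigma_F$ of orders $|k|\le n$.

We shall use the standard rough bound
$$
\|Q_F-Q_G\|_p\le C_p/N,\qquad G\in\mathcal M_n(F). \tag{2.1}
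$$
To obtain it, fix an integer $k>(p+1)/2$, put $m=[n/k]+1$, and let $J$ be the probability density proportional to $(\sin(ms/2)/\sin(s/2))^{2k}$. Its degree is at most $n$, so $\sigma_F*J=\sigma_G*J$. Also $\int_{-\pi}^\pi|s|^pJ(s)\,ds=O(m^{-p})$, and the triangle inequality gives (2.1).

Let $B(s)=\sum_{k\ge1}k^{-2}\cos ks$, so that $B''=\frac12-\pi\delta_0$ on $\mathbb T$. For a probability measure $\sigma$ on $\mathbb T$ define
$$
Z_\sigma=\frac1\pi B*\sigma,\qquad \Phi_\sigma(t)=\frac t{2\pi}-Z_\sigma'(t+),\quad t\in\mathbb R. \tag{2.2}
$$
Then $d\Phi_\sigma$ is the periodic extension of $\sigma$, and $\Phi_\sigma(t+2\pi)=\Phi_\sigma(t)+1$. Write $\Phi_\sigma^{-1}(u)=\inf\{t:\Phi_\sigma(t)\ge u\}$. If $U$ is uniform on $(0,1)$, then $\Phi_\sigma^{-1}(U)$ modulo $2\pi$ has law $\sigma$. By symmetry, $\Phi_{\sigma_F}(\theta)=F(x(\theta))/2$ for $0\le\theta<\pi$.

Three published results are needed.

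**(A)** (Kirszbraun [11], Valentine [20].) A Lipschitz map from a subset of a real Hilbert space into another real Hilbert space extends to the whole space with the same Lipschitz constant.

For the other two, let $v$ be an a.e. positive probability density on $\mathbb T$. Let $\varphi_k$ be the orthonormal polynomials in $z=e^{i\theta}$ for $v\,d\theta$, and put
$$
\kappa_n=\sum_{k=0}^n|\varphi_k|^2,\qquad \beta_n(z)=\frac{z\varphi_n(z)}{z^n\overline{\varphi_n(1/\bar z)}}.
$$

**(B)** (Szegő quadrature and the Christoffel–Darboux formula; Jones *et al.* [10], Simon [19].) The function $\beta_n$ is a Blaschke product of degree $N$, and $\frac d{d\theta}\arg\beta_n(e^{i\theta})=\kappa_n/|\varphi_n|^2$. For $|\zeta|=1$, placing mass $1/\kappa_n$ at each of the $N$ solutions of $\beta_n=\zeta$ gives a probability measure $\sigma_\zeta$ with the same Fourier coefficients of orders $|k|\le n$ as $v\,d\theta$.

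**(C)** (Máté, Nevai and Totik [14].) $\int_{\mathbb T}\big|2\pi v|\varphi_n|^2-1\big|\,d\theta\to0$ as $n\to\infty$.

## 3. Exact and Asymptotic Values of the Recovery Error

The first lemma is a periodic form of Rio's inequality [18]; see Bołbotowski and Bouchitté [2] for that inequality in $\mathbb R^d$.

**Lemma 3.1.** *For all probability measures $\sigma,\eta$ on $\mathbb T$,*
$$
\|\Phi_\sigma^{-1}-\Phi_\eta^{-1}\|_2^2\le4\int_{\mathbb T}|Z_\sigma-Z_\eta|.
$$

*Proof.* The function $D=\Phi_\sigma-\Phi_\eta=(Z_\eta-Z_\sigma)'$ is periodic with mean zero. Hence
$$
g(t)=\operatorname{dist}(t,\{D\le0\})-\operatorname{dist}(t,\{D\ge0\})
$$
is finite and periodic. At each point at least one of the two distances vanishes, so $g$ is 1-Lipschitz.

Fix $u$, and let $a=\Phi_\sigma^{-1}(u)$ and $b=\Phi_\eta^{-1}(u)$. If $a<b$, then $D>0$ on $(a,b)$, and so $g(t)\ge\min(t-a,b-t)$ there. The case $b<a$ is symmetric. In both cases $\int_a^bg\ge(b-a)^2/4$.

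The function $g(t)\big(I\{u\le\Phi_\sigma(t)\}-I\{u\le\Phi_\eta(t)\}\big)$ is invariant under $(t,u)\mapsto(t+2\pi,u+1)$. Its integrals over the strips $0<u<1$ and $0<t<2\pi$ therefore agree, and
$$
\tfrac14\|\Phi_\sigma^{-1}-\Phi_\eta^{-1}\|_2^2\le\int_{\mathbb T}gD=\int_{\mathbb T}g'\,(Z_\sigma-Z_\eta)\le\int_{\mathbb T}|Z_\sigma-Z_\eta|.\qquad\square
$$

For $0\le\rho\le1$ let $\ell_\rho(y)=(1-\rho)y_++\rho(-y)_+$. We next approximate $B$ under this loss. Asymmetric approximations of this kind go back to Babenko [1], and integrating over Poisson kernels is a device used by Carneiro and Vaaler [4].

**Lemma 3.2.** *For $n\ge0$ there are cosine polynomials $b_\rho$ of degree at most $n$, measurable in $\rho$, such that $K_\rho=B-b_\rho$ satisfies*
$$
\int_{\mathbb T}\ell_\rho(K_\rho)=\frac2{N^2}\sum_{j\ge1}\frac{\sin j\pi\rho}{j^3},\qquad \int_0^1\!\!\int_{\mathbb T}\ell_\rho(K_\rho)\,ds\,d\rho=\frac{\pi^3}{24N^2}, \tag{3.1}
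$$
$$
K_0\le0\le K_1,\qquad \int_{\mathbb T}K_0=-\frac{\pi^3}{3N^2},\qquad\int_{\mathbb T}K_1=\frac{\pi^3}{6N^2}. \tag{3.2}
$$
*Moreover, for $N\ge2$ and $|s|\le\pi$, with an absolute constant $C$,*
$$
|K_0(s)|+|K_1(s)|\le\frac C{N(1+N^2s^2)}. \tag{3.3}
$$

*Proof.* Let $P_\lambda(s)=\sinh\lambda/(\cosh\lambda-\cos s)=1+2\sum_{k\ge1}e^{-k\lambda}\cos ks$. Then $B=\frac12\int_0^\infty\lambda(P_\lambda-1)\,d\lambda$. With $c=\cos\pi\rho$, define
$$
K_\rho(s)=\frac12\int_0^\infty\lambda P_\lambda(s)\,\frac{\cos Ns-c}{\cosh N\lambda-c}\,d\lambda. \tag{3.4}
$$
This integral converges for every $s$ and $\rho$, and
$$
B(s)-K_\rho(s)=\frac12\int_0^\infty\lambda\left[\frac{\sinh\lambda}{\cosh N\lambda-c}\cdot\frac{\cosh N\lambda-\cos Ns}{\cosh\lambda-\cos s}-1\right]d\lambda.
$$
The second fraction is a divided difference of the $N$th Chebyshev polynomial. So the bracket, and hence the integral, is a polynomial in $\cos s$ of degree at most $n$.

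By (3.4), $K_\rho$ has the sign of $\cos Ns-c$. Thus $\ell_\rho(K_\rho)=K_\rho\chi_\rho$, where
$$
\chi_\rho(s)=I\{\cos Ns>c\}-\rho=\frac2\pi\sum_{j\ge1}\frac{\sin j\pi\rho}j\cos jNs\quad\text{a.e.}
$$
Since $\chi_\rho$ is orthogonal to $b_\rho$, we have $\int K_\rho\chi_\rho=\int B\chi_\rho$. Parseval's identity gives the first formula in (3.1), and $\sum_{j\text{ odd}}j^{-4}=\pi^4/96$ gives the second.

Integrating (3.4) in $s$ yields
$$
\int_{\mathbb T}K_\rho=\frac\pi{N^2}\int_0^\infty y\,\frac{e^{-y}-c}{\cosh y-c}\,dy.
$$
The last fraction is $-2/(e^y-1)$ for $c=1$ and $2/(e^y+1)$ for $c=-1$. This proves (3.2).

Finally, let $\rho\in\{0,1\}$. Inserting $P_\lambda(s)\le Cs^{-2}\sinh\lambda$ in (3.4) gives $|K_\rho(s)|\le CN^{-3}s^{-2}$. Since $\lambda P_\lambda\le\lambda+2$, the range $\lambda>1/N$ contributes $O(1/N)$ to (3.4). On $\lambda\le1/N$ the integrand is uniformly bounded. For $\rho=1$ this is immediate, and for $\rho=0$ the fraction has modulus at most $s^2/\lambda^2$ while $\lambda P_\lambda\le C\lambda^2/s^2$. Hence also $|K_\rho|\le C/N$, and (3.3) follows. $\square$

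**Theorem 3.1.** *Let $n\ge0$. There is a probability measure $\hat\sigma$, depending only on the Fourier coefficients of $\sigma$ of orders $|k|\le n$, such that*
$$
W_2(\hat\sigma,\sigma)\le\frac\pi{\sqrt3\,(n+1)}
$$
*for every probability measure $\sigma$ on $\mathbb T$. No method based on these coefficients has a smaller worst-case error.*

*Proof.* In the Hilbert space $\mathcal H=L_2(\mathbb T\times\mathbb R)$ consider the points
$$
e_\sigma(t,y)=I\{y<Z_\sigma(t)\}-I\{y<0\}.
$$
We have $\|e_\sigma-e_\eta\|_{\mathcal H}^2=\int|Z_\sigma-Z_\eta|$. By Lemma 3.1, the map $e_\sigma\mapsto\Phi_\sigma^{-1}\in L_2(0,1)$ is well defined and 2-Lipschitz. Using (A), fix a 2-Lipschitz extension $\Lambda:\mathcal H\to L_2(0,1)$.

The functions
$$
L_\rho=\frac1\pi b_\rho*\sigma,\qquad H(t,y)=\int_0^1I\{y<L_\rho(t)\}\,d\rho-I\{y<0\}
$$
depend only on the given coefficients. We bound the distance from $H$ to $e_\sigma$.

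If $y<Z_\sigma(t)$, then $|e_\sigma-H|(t,y)$ is the measure of $S=\{\rho:L_\rho(t)\le y\}$, and $|S|^2\le2\int_S(1-\rho)\,d\rho$. If $y\ge Z_\sigma(t)$, it is the measure of $S'=\{\rho:L_\rho(t)>y\}$, and $|S'|^2\le2\int_{S'}\rho\,d\rho$. Integration in $y$ gives
$$
\int_{\mathbb R}(e_\sigma-H)^2(t,y)\,dy\le2\int_0^1\ell_\rho\big(Z_\sigma(t)-L_\rho(t)\big)\,d\rho.
$$
(When $L_\rho$ increases in $\rho$, this is the quantile representation of the continuous ranked probability score; see Gneiting and Ranjan [7].)

Now $Z_\sigma-L_\rho=\pi^{-1}K_\rho*\sigma$, and $\ell_\rho$ is convex and positively homogeneous. Jensen's inequality and (3.1) give
$$
\|e_\sigma-H\|_{\mathcal H}^2\le\frac2\pi\cdot\frac{\pi^3}{24N^2}=\frac{\pi^2}{12N^2}.
$$
In particular $H\in\mathcal H$, and $q=\Lambda(H)$ satisfies $\|q-\Phi_\sigma^{-1}\|_2\le\pi/(\sqrt3N)$. Take $\hat\sigma$ to be the law of $q(U)$ modulo $2\pi$.

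For the lower bound, let $\eta_a$ be uniform on the $N$ points $a+2\pi j/N$. These measures have the same coefficients of orders $|k|\le n$, so a method returns one $\hat\sigma$ for all $a$. We have
$$
W_2^2(\hat\sigma,\eta_a)\ge\int\operatorname{dist}(\theta,\operatorname{supp}\eta_a)^2\,d\hat\sigma(\theta),
$$
and the average of the right side over $a$ is $\pi^2/(3N^2)$. $\square$

**Remark 3.1.** Lemma 3.1 and the case $\rho=1/2$ of (3.1), which is Favard's approximation, show that two measures with the same coefficients are within $\pi/N$ of each other. The pair $\eta_0,\eta_{\pi/N}$ attains this. A two-point argument therefore gives only the lower bound $\pi/(2N)$. Jung's theorem in $L_2(0,1)$ gives only the upper bound $\pi/(\sqrt2N)$.

For question (i) we need one more lemma, in the spirit of Hörmander's one-sided version of Bohr's inequality [8]. Put $c_p=\pi^p/(p+1)$.

**Lemma 3.3.** *Suppose that $V(s)+s$ is nondecreasing on $\mathbb R$ and $|\int_a^bV|\le\pi^2/2$ for all $a<b$. Then $\int_{-A}^A|V|^p\le(2A+2\pi)c_p$ for all $A>0$.*

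*Proof.* Take $V$ left-continuous, so that $\{V>0\}$ is open. On a component $(a,b)$ of this set put $h(s)=(2\int_s^bV)^{1/2}\in(0,\pi]$. Since $V(t)\ge V(s)-(t-s)$ for $t>s$, we have $V\le h$. Also $h'=-V/h$ a.e. Therefore
$$
V^p-c_p\le\frac Vh(h^p-c_p)=-\frac d{ds}\Gamma(h),\qquad \Gamma(h)=\frac{h(h^p-\pi^p)}{p+1}\in[-\pi c_p,0].
$$
As $h(b-)=0$, the integral of $V^p-c_p$ over $(a,b)\cap(-A,A)$ is nonpositive if $b\le A$. At most one component meeting $(-A,A)$ has $b>A$, and it contributes at most $\pi c_p$. Apply the same argument to $-V(-s)$ and add. $\square$

**Theorem 3.2.** *If $F$ has a density $f$ with $f>0$ a.e. on $[0,1]$, then for every $1\le p<\infty$,*
$$
\lim_{n\to\infty}n\,r_{n,p}(F)=\pi\left(\frac1{p+1}\int_0^1\big(t(1-t)\big)^{p/2}f(t)\,dt\right)^{1/p}. \tag{3.5}
$$
*In particular, $n\,r_{n,2}(F)\to\pi\sqrt{(\mu_1-\mu_2)/3}$.*

*Proof.* Let $w$ be the density of $\sigma_F$, and denote the integral in (3.5) by $\mathcal I=2\int_0^\pi(x')^pw$.

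*Upper bound.* We take $q=Q_F$. Let $G_n\in\mathcal M_n(F)$ be arbitrary. Write $Z,\Phi$ and $Z_n,\Phi_n$ for the functions (2.2) of $\sigma_F$ and $\sigma_{G_n}$, and set
$$
T_n=\Phi_n^{-1}\circ\Phi,\qquad D_n(\theta)=N\big(x(T_n(\theta))-x(\theta)\big).
$$
Then $N^p\|Q_{G_n}-Q_F\|_p^p=2\int_0^\pi|D_n|^pw$.

Equality of the moments gives $\pi(Z-Z_n)=K_\rho*(\sigma_F-\sigma_{G_n})$ for every $\rho$. By the signs in (3.2),
$$
K_0*w\le\pi(Z-Z_n)\le K_1*w. \tag{3.6}
$$
Fix a Lebesgue point $\theta_0\in(0,\pi)$ of $w$ with $w_0=w(\theta_0)>0$, and define
$$
a_n(s)=\frac N{w_0}\Big(\Phi\big(\theta_0+\tfrac sN\big)-\Phi(\theta_0)\Big),\qquad Y_n(s)=\frac{N^2}{w_0}(Z-Z_n)\big(\theta_0+\tfrac sN\big)+\int_0^sa_n.
$$
Locally uniformly, $a_n(s)\to s$. The function $Y_n$ is convex, since its right derivative is $N(\Phi_n(\theta_0+s/N)-\Phi(\theta_0))/w_0$.

By (3.3), the kernels $N^2K_0$ and $N^2K_1$ are dominated by a multiple of the Cauchy density of scale $1/N$. This remains true after shifts of size $O(1/N)$. The Lebesgue point theorem for such kernels, with (3.2) and (3.6), gives locally uniformly
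$$
-\pi^2/3-o(1)\le Y_n(s)-s^2/2\le\pi^2/6+o(1).
$$
Hence every subsequence has a further subsequence along which $Y_n$ converges locally uniformly to a convex $Y$ with $-\pi^2/3\le Y(s)-s^2/2\le\pi^2/6$. Its Legendre transform satisfies $-\pi^2/6\le Y^*(s)-s^2/2\le\pi^2/3$. Thus Lemma 3.3 applies to $V(s)=(Y^*)'(s)-s$.

The point $N(T_n(\theta_0+s/N)-\theta_0)$ minimizes the convex function $t\mapsto Y_n(t)-a_n(s)t$. For a.e. $s$, the limit function has the unique minimizer $(Y^*)'(s)$, so the minimizers converge to it. Along the subsequence, therefore,
$$
D_n(\theta_0+s/N)\to x'(\theta_0)V(s)\quad\text{for a.e. }s.
$$

Fix $A,M>0$. Let $h_n=\min(|D_n|,M)^p$ on $(0,\pi)$ and $h_n=0$ elsewhere, and let $\bar h_n(\theta)$ be the average of $h_n$ over $[\theta-A/N,\theta+A/N]$. Bounded convergence and Lemma 3.3 show that, along the full sequence,
$$
\limsup_n\bar h_n(\theta_0)\le c_p(1+\pi/A)\,x'(\theta_0)^p\quad\text{for a.e. }\theta_0\in(0,\pi).
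$$
By continuity of translation in $L_1$, $\int_0^\pi(h_n-\bar h_n)w\to0$. By (2.1) with exponent $p+1$,
$$
2\int_0^\pi(|D_n|^p-h_n)w\le\frac2M\int_0^\pi|D_n|^{p+1}w\le\frac{C_{p+1}^{p+1}}M.
$$
Apply the reverse Fatou lemma to $\bar h_n$, and then let $A,M\to\infty$. This gives $\limsup N^p\|Q_{G_n}-Q_F\|_p^p\le c_p\mathcal I$.

*Lower bound.* Fix $0<\varepsilon<1$. Let $v=2(1-\varepsilon)w$ on $(0,\pi)$ and $v=2\varepsilon w$ on $(-\pi,0)$. The image of $v\,d\theta$ under $x$ is $F$. So the images $G_\zeta$ of the measures $\sigma_\zeta$ in (B) lie in $\mathcal M_n(F)$.

Choose $\zeta$ uniformly on the unit circle. By (B) and a change of variable, $E\sigma_\zeta$ has density $1/(2\pi|\varphi_n|^2)$. By (C), this density tends to $v$ in measure. Taking Cesàro means in (C) shows also that $\kappa_n/(N|\varphi_n|^2)\to1$ in measure. Put
$$
S_n=\{\theta\in(0,\pi):\kappa_n/|\varphi_n|^2\le(1+\varepsilon)N\}.
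$$
Fatou's lemma gives $\liminf E\sigma_\zeta(S_n)\ge1-\varepsilon$.

List the atoms of $\sigma_\zeta$ in $(-\pi,\pi]$ by increasing $|\theta|$, with the negative one first in a tie. Assign to them consecutive subintervals of $(0,1)$ whose lengths are their masses, and let $\vartheta(\zeta,u)$ be the atom assigned to $u$. Then $Q_{G_\zeta}(u)=x(\vartheta(\zeta,u))$ a.e., and the probabilities $m_n(u)=P\{\vartheta(\zeta,u)\in S_n\}$ satisfy
$$
\liminf_n\int_0^1m_n\ge1-\varepsilon. \tag{3.7}
$$
Since $\beta_n(e^{i\vartheta})=\zeta$ is uniform, (B) shows that for each fixed $u$ the law of $\vartheta(\zeta,u)$ restricted to $S_n$ has a density bounded by $d=(1+\varepsilon)N/(2\pi)$.

Let $q_n$ attain the infimum in $r_{n,p}(F)$ to within $N^{-2}$. After truncation we may write $q_n(u)=x(\tau(u))$ with $\tau(u)\in[0,\pi]$. By (2.1), $q_n\to Q_F$ in $L_p$. For $\theta\in[0,\pi]$,
$$
|x(\theta)-q_n|\ge g_n\min(|\theta-\tau|,\pi/N),\qquad g_n=\Big(\sqrt{q_n(1-q_n)}-\frac\pi{2N}\Big)_+.
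$$
Among densities of mass $m_n$ bounded by $d$, the integral of a nondecreasing function of $|\theta-\tau|$ is least for the density equal to $d$ on $|\theta-\tau|\le m_n/(2d)$. Here $m_n/(2d)\le\pi/N$. Consequently
$$
N^pE\|Q_{G_\zeta}-q_n\|_p^p\ge\frac{c_p}{(1+\varepsilon)^p}\int_0^1g_n^p\,m_n^{p+1}\,du.
$$
We have $g_n\le1$, $\int g_n^p\to\mathcal I$, and $m_n^{p+1}\ge1-(p+1)(1-m_n)$. So (3.7) yields
$$
\liminf_nN^pr_{n,p}(F)^p\ge c_p(1+\varepsilon)^{-p}\big(\mathcal I-(p+1)\varepsilon\big).
$$
Let $\varepsilon\to0$. $\square$

The supremum of the limit (3.5) over $f$ is
$$
\gamma_p=\frac\pi{2(p+1)^{1/p}},
$$
approached by positive densities concentrating at $1/2$. For $p=2$ this constant also holds uniformly over all distributions.

**Theorem 3.3.** *For every $n\ge0$, one method recovers the quantile function of every $F\in\mathbb F$ from its first $n$ moments with $L_2$-error at most $\pi/(2\sqrt3\,(n+1))$. Moreover,*
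$$
\lim_{n\to\infty}nR_{n,2}=\frac\pi{2\sqrt3}.
$$

*Proof.* Apply Theorem 3.1 to $\sigma_F$, and return the quantile function of the image of $\hat\sigma$ under the $\frac12$-Lipschitz map $x$. Conversely, Theorem 3.2 gives $\liminf nR_{n,2}\ge\gamma_2$. $\square$

The next statement shows that the optimum is out of reach for formulas like (3.13) of [15]. It is a sharp form, for this problem, of Korovkin's limitation on positive polynomial operators [13].

**Theorem 3.4.** *Let $A_{n,j}$ be fixed functions such that $\hat F_n=\sum_{j=0}^n\mu_jA_{n,j}$ is a cdf on $\mathbb R$ for every $F\in\mathbb F$, where $\mu_0=1$. Then*
$$
\liminf_{n\to\infty}\ n\sup_{F\in\mathbb F}\|Q_{\hat F_n}-Q_F\|_2\ge\frac\pi2.
$$
*The Fejér–Korovkin kernel attains this constant.*

*Proof.* Let $M_y$ be the measure returned for the point mass at $y$. By Lagrange interpolation in $y$, we can write $M_y(dt)=P(y,t)\,\nu(dt)$, where $\nu$ is the sum of $n+1$ of these measures and $P(\cdot,t)$ is a polynomial of degree at most $n$. For $\nu$-a.e. $t$, this polynomial is nonnegative at all rational $y\in[0,1]$, and hence on $[0,1]$. The squared error at the point mass is $\int(y-t)^2M_y(dt)$.

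Fix $0<\delta<1$. Put $\Delta=[\pi/2-\delta,\pi/2+\delta]$ and $\chi(\theta)=(\sin\theta-\cos\delta)/(1-\cos\delta)$, so that $\chi\le I_\Delta$ on $\mathbb T$. Choose an integer $m$ such that the probability density $\omega\propto(1+\sin\theta)^m$ has $\int\chi\omega\ge1-\delta$. Let $k=n+m+3$ and $d=\pi\cos\delta/(2k)$.

Given $t$, choose $\tau\in\Delta$ with $x(\tau)$ nearest to $t$. Every point $\theta\in\Delta$ of the grid $\tau+(2j+1)\pi/k$ satisfies $|x(\theta)-t|\ge|x(\theta)-x(\tau)|\ge d$. Thus the trigonometric polynomial
$$
\big[(x(\theta)-t)^2-d^2\chi(\theta)\big]P(x(\theta),t)\,\omega(\theta)
$$
is nonnegative on the whole grid. Its degree is less than $k$, so its integral is nonnegative. Integrating against $\nu$, we obtain
$$
\int_{\mathbb T}\int(x(\theta)-t)^2M_{x(\theta)}(dt)\,\omega(\theta)\,d\theta\ge(1-\delta)d^2.
$$
Let $n\to\infty$ and then $\delta\to0$.

The Fejér–Korovkin kernel $J$ is a probability density of degree $n$ with $\int J(s)\cos s\,ds=\cos(\pi/(n+2))$. The image of $\sigma_F*J$ under $x$ has a cdf of the required form. Since $|x(\theta+s)-x(\theta)|\le|\sin(s/2)|$, its error is at most $\sin(\pi/(2n+4))$. $\square$

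## 4. Some Applications and Examples

*Direct model.* The empirical moments of a sample in $[0,1]$ are the exact moments of its empirical cdf. By Theorem 3.3, the first $n$ of them determine the sample quantile function to within $\pi/(2\sqrt3\,(n+1))$ in $L_2$. This holds for every sample of every size.

*Binomial mixture model.* Let $Y$ be binomial with $n$ trials and a success probability drawn from $F$. Knowing the law of $Y$ is equivalent to knowing $\mu_1,\dots,\mu_n$. In [15], identifiability is secured by limiting the number of support points of $F$. Without that restriction the identified set is $\mathcal M_n(F)$. Theorem 3.3 gives its largest $W_2$-radius asymptotically, and Theorem 3.2 gives its asymptotic $W_p$-radius at each a.e. positive density.

*Example 4.1.* Formula (3.13) of [15] with $\alpha=n$ returns the cdf of $Y/n$, with $Y$ as above. Its squared $W_2$-error is at most $(\mu_1-\mu_2)/n\le1/(4n)$, with equality for the point mass at $1/2$. To guarantee an $L_2$-error of $0.01$ for the quantile function, it needs 2500 moments. The Fejér–Korovkin bound needs 156, and Theorem 3.3 needs 90.

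For the densities $-\ln t$ and $-9t^2\ln t$ studied in [15], the difference $\mu_1-\mu_2$ is $5/36$ and $81/400$. The corresponding limits of $n\,r_{n,2}(F)$ are approximately $0.676$ and $0.816$.

*Example 4.2.* The constants of Theorem 3.2 need not hold uniformly in $F$. We show that
$$
\liminf_{n\to\infty}nR_{n,p}\ge\frac{3\pi}5\Big(\tan\frac\pi{20}\Big)^{2/p}>\gamma_p\qquad\text{for }p\ge9. \tag{4.1}
$$
Fix an integer $m\ge1$. Let $k$ be the least integer with $3k>n+2m$, put $c=\cos(\pi/10)$, and define the even signed measure
$$
\eta=\sum_{j=0}^{2k-1}(-1)^j\big(2c\,\delta_{j\pi/k}-\delta_{(j-0.1)\pi/k}-\delta_{(j+0.1)\pi/k}\big).
$$
Its Fourier coefficients vanish except at odd multiples of $k$, and the choice of $c$ removes those at $\pm k$. Thus $\eta$ annihilates all trigonometric polynomials of degree less than $3k$.

Let $\omega=\sin^{2m}\theta$. The measures $\omega\eta_+$ and $\omega\eta_-$ have a common mass on $[0,\pi]$, namely
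$$
a\sim(1+c)\frac k\pi\int_0^\pi\omega.
$$
Restrict them to $[0,\pi]$, divide by $a$, and take their images $F,G$ under $x$. Then $G\in\mathcal M_n(F)$.

The odd primitive $D$ of $\eta$ is bounded by 1 and has mean zero over each period $2\pi/k$. On each gap $\Delta_j=((j+0.1)\pi/k,(j+0.9)\pi/k)$ we have $|D|=1-c$. Two integrations by parts give, uniformly on these gaps,
$$
a\,(F-G)(x(\theta))=\omega(\theta)D(\theta)-\int_0^\theta\omega'D=\omega(\theta)D(\theta)+O(1/k).
$$
The difference $F-G$ is constant on $x(\Delta_j)$, and every coupling must carry mass at least $|F-G|$ across that whole interval. Sum over $0\le j<k$, using $(\sum l_j)^p\ge\sum l_j^p$ for mass that crosses several gaps. This gives
$$
\|Q_F-Q_G\|_p^p\ge(1+o(1))\,\frac{1-c}{1+c}\Big(\frac{4\pi}{5k}\Big)^p\,\frac{\int_0^\pi(x')^p\omega}{\int_0^\pi\omega}.
$$
Here $k\sim n/3$, $(1-c)/(1+c)=\tan^2(\pi/20)$, and the last ratio tends to $2^{-p}$ as $m\to\infty$. Since $R_{n,p}\ge\frac12\|Q_F-Q_G\|_p$, the first inequality in (4.1) follows. The second is equivalent to $(p+1)(6/5)^p\tan^2(\pi/20)>1$. The left side increases with $p$ and exceeds $1.29$ at $p=9$.

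**Remark 4.1.** We have not determined the minimax constant for $1<p<2$ or for $p>2$. The method of Theorem 3.3 is defined through a Lipschitz extension, and we do not give a closed formula or a fast algorithm for it. The extension step is special to $p=2$; see Johnson and Lindenstrauss [9] for the difficulties of Lipschitz extension outside Hilbert spaces.
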